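# Statistical Inference for Online Least-squares SGD when the Step-size Schedule Is Chosen from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last iterate of online least-squares SGD has asymptotically normal linear functionals once $t\gtrsim d^{1+\delta}$, provided that the step-sizes are fixed in advance. We ask what happens when they are chosen after seeing the data. In the misspecified linear model, we construct one Gaussian coupling that is accurate simultaneously for all decaying schedules below a cap that run long enough to forget their initialization. It holds in the same regime $t\gtrsim d^{1+\delta}$, under eight moments. The coupling determines the cost of tuning. Selection can move the estimate by $\Theta(\sqrt{\log t})$ standard errors, and by exactly $(1+o(1))\sqrt{2\log\log t}$ if abrupt drops are excluded. For homoskedastic errors, the standardized iterate converges, as a function of the log learning rate, to a stationary Gaussian process that does not depend on the design. An online bootstrap gives confidence intervals with asymptotically exact simultaneous coverage over any prescribed family of these schedules.

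## 1. Introduction

Stochastic gradient descent (SGD) is rarely run once with a prespecified schedule. Users compare learning rates, lower the rate when the loss stalls, and stop early. The last iterate depends on these decisions to first order, so a confidence interval centered at it has to account for them.

Let $(X_i,Y_i)_{i\le t}$ be i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, and let $\beta^*$ minimize $\mathbb E(Y-\langle X,\theta\rangle)^2$. The regression function need not be linear. Given a *schedule* $\eta=(\eta_1,\dots,\eta_t)$, online SGD computes
$$\theta_i=\theta_{i-1}+\eta_iX_i(Y_i-\langle X_i,\theta_{i-1}\rangle).\tag{1}$$
We write $\theta_t(\eta)$ for its output. The target is $\langle a,\beta^*\rangle$ for a deterministic unit vector $a$.

Agrawalla, Balasubramanian and Ghosal [1] proved a Berry–Esseen bound for $\langle a,\theta_t\rangle$ when $\eta_i\propto d^{-1/2}i^{-\alpha}$ and $t\gtrsim d^{1+\delta}$. Their proof uses a martingale that runs backward in time, and it needs all updates after step $i$ to be independent of observation $i$. Even a step-size rule that looks only at the past destroys this independence. Bounding the nonlinear terms by norms instead gives an error of order $d\eta_t$ against a standard error of order $\sqrt{\eta_t}$, which requires $t\gg d^2$. This raises the question of the present paper:

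*Does inference at $t\gtrsim d^{1+\delta}$ survive when the schedule is selected from the same data, and how far can the selection move the estimate?*

**Our Contributions.**

1. We prove a Gaussian approximation for the whole map $\eta\mapsto\langle a,\theta_t(\eta)\rangle$ (Theorem 2.1), and we determine the size of its maximum (Theorem 2.2).

   ***Informal Statement.*** *Let the problem be well conditioned, with eight bounded moments. Let $t\ge d^{1+\delta}$ and $\frac12<\alpha<\frac{1+2\delta}{2+2\delta}$. Consider all non-increasing schedules with steps at most $d^{-1/2}t^{-\alpha}$ and sum at least $C\log t$. Uniformly over them, the standardized error $Z(\eta)$ is within $O_P(t^{-c})$ of a Gaussian process. Moreover, $\sup_\eta|Z(\eta)|\asymp\sqrt{\log t}$. Over schedules without abrupt drops, the supremum is $(1+o_P(1))\sqrt{2\log\log t}$, the same as over constant schedules alone.*

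2. For the schedule of [1], we prove a functional central limit theorem in the learning rate and give explicit critical values (Theorem 2.3). With homoskedastic errors, using $2.58$ in place of $1.96$ pays for arbitrary tuning over three orders of magnitude.

3. We give an online variance estimator that is consistent uniformly over schedules, and a critical value with asymptotically exact simultaneous coverage (Theorem 3.1).

### 1.1 Related Works

**Gaussian approximation for SGD.** Recent results on the last iterate include [1, 13, 17], and sharp rates for averaged iterates appear in [7]. These concern one prespecified schedule. Chang and Kuchibhotla [8] obtain efficient inference for $\langle a,\beta^*\rangle$ when $d\log^2t=o(t)$, using an offline debiased estimator.

**Adaptivity and uniformity.** An and Huo [3] give conditions under which dynamic preconditioning preserves the Polyak–Ruppert limit. Keslin and Wu [14] obtain intervals that are simultaneous over time for a constant learning rate, and Aolaritei and Jordan [4] construct confidence sequences for stopping SGD. Closest in viewpoint, Li, Lou, Richter and Wu [15] study SGD across a continuum of constant step-sizes through its derivative in the step-size. To our knowledge, no Gaussian approximation uniform over an infinite-dimensional class of schedules was known, even for fixed $d$.

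**Selection of tuning parameters.** Armstrong and Kolesár [5] correct kernel confidence intervals for bandwidth selection, at an iterated-logarithm cost. A law of the iterated logarithm for geometrically weighted sums is proved in [6]. Our main task is to linearize a product of $t$ random $d\times d$ matrices uniformly in the tuning parameter.

**Techniques.** We use the backward martingale of [1] and a perturbation expansion as in [2]. We control the iterated sums by dyadic decomposition, as in the Rademacher–Menshov inequality. Bounding a solution pathwise by iterated sums of its noise is an idea from rough path theory [16].

## 2. Growing-dimensional Gaussian Approximation over All Schedules

### 2.1 Assumptions

Put $\epsilon=Y-\langle X,\beta^*\rangle$, $A=\mathbb E[XX^\top]$, $A_\sigma=\mathbb E[\epsilon^2XX^\top]$ and $\ell=\log t$, with $t\ge3$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. The dimension, the data distribution and $a$ may depend on $t$.

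**Assumption 2.1.** For fixed constants $p>2$, $\mu\in(0,1)$, $\Lambda\ge1$ and $\kappa\ge0$:

- **(i) Conditioning.** $\mu I\preceq A\preceq I$ and $A_\sigma\succeq\mu I$.
- **(ii) Moments.** $\|\epsilon\|_{2p}\le\Lambda$, and $\|\langle u,X\rangle\|_{2p}\le\Lambda$ for all unit vectors $u$.
- **(iii) Initialization.** $\theta_0\in\Theta:=\{\theta:|\theta-\beta^*|\le t^\kappa\}$.

Unless stated otherwise, $c,C,C_0,C_1$ denote positive constants that depend only on $p,\mu,\Lambda,\kappa$.

**The class of schedules.** Fix a deterministic cap $\bar\eta$, and set
$$N=t\bar\eta,\qquad T=\lceil2(\kappa+2)\ell/\mu\rceil .$$
We always assume $N\ge2T$. Let $\mathcal M$ be the set of all $\eta\in[0,\bar\eta]^t$ such that, for some $i_0$,
$$\eta_1\le\dots\le\eta_{i_0}\ge\dots\ge\eta_t,\qquad \sum_{i\ge i_0}\eta_i\ge2T .$$
Warm-up and early stopping are allowed. The lower bound on the sum lets the iterate forget its initialization.

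**Comparison with the assumptions of [1].** After rescaling, the case $p=4$ corresponds to the weakest moment condition of [1], together with the conditioning under which that paper derives the scaling $t\gtrsim d^{1+\delta}$ (its Remark 1). Unlike [1], we do not track the dependence on the condition number.

### 2.2 The Uniform Coupling

For i.i.d. vectors $g_i\sim N(0,A_\sigma)$, define
$$G(\eta)=\sum_{i=1}^t\eta_i\Big\langle\prod_{j>i}(I-\eta_jA)\,a,\ g_i\Big\rangle,\qquad\sigma(\eta)^2=\operatorname{Var}G(\eta),\qquad Z(\eta)=\frac{\langle a,\theta_t(\eta)-\beta^*\rangle}{\sigma(\eta)} .$$

**Theorem 2.1.** *Under Assumption 2.1, there are constants $c,C,C_0$ with the following property. If*
$$\varepsilon_t:=\ell^{1/2}(\ell N)^{2/p}\sqrt{d\bar\eta}+\ell^{C_0}t^{1/p}\sqrt{\bar\eta}\le c,$$
*then the data and $(g_i)$ can be defined on one probability space so that*
$$\Big\|\sup_{\eta\in\mathcal M}\ \sup_{\theta_0\in\Theta}\Big|Z(\eta)-\frac{G(\eta)}{\sigma(\eta)}\Big|\ \Big\|_p\le C\varepsilon_t .$$

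The proof is in Appendix A. Because the suprema are inside the norm, the schedule and the initial point may be arbitrary functions of the entire sample.

**Remark 1 (Allowed growth of $d$).** Let $p=4$ and $\bar\eta\asymp d^{-1/2}t^{-\alpha}$ with $\alpha>\frac12$. Then
$$\varepsilon_t\lesssim\ell\,t^{1/2-\alpha}+\ell^{C_0}t^{(1/2-\alpha)/2},\tag{2}$$
which is polynomially small. If also $t\ge d^{1+\delta}$ and $\alpha<\frac{1+2\delta}{2+2\delta}$, then $N$ is at least a fixed power of $t$. This is the range of $(t,d,\alpha)$ in Remark 1 of [1]. With $N\asymp\ell$, the condition $t\gg d\log^4t$ already gives $\varepsilon_t\to0$.

**Remark 2 (A shape restriction is necessary).** Let $X\sim N(0,I)$ and $Y\sim N(0,1)$ be independent, so that $\beta^*=0$. Take $\eta_i=\gamma\omega_i$, where $\omega_i=1+\frac12\operatorname{sign}(Y_i\langle a,X_i\rangle)$. This is SGD with constant step $\gamma$ on the data $\sqrt{\omega_i}(X_i,Y_i)$, whose projection parameter is $a/\pi$. For $\gamma$ in the range of Remark 1, Theorem 2.1 gives $\langle a,\theta_t\rangle\to1/\pi$ in probability. Unrestricted choice of steps in $[\gamma/2,3\gamma/2]$ therefore destroys even consistency.

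### 2.3 The Cost of Choosing the Schedule

For $D\ge1$, let $\mathcal M_D$ consist of those $\eta\in\mathcal M$ for which
$$\eta_i\le D\,\frac{\eta_i+\dots+\eta_t}{t-i+1}\qquad\text{whenever }\sum_{j>i}\eta_j<T .$$
This condition excludes abrupt drops near the end of the run. Constant schedules satisfy it with $D=1$, linear decay with $D=2$, and cosine decay with $D=3$.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, $\varepsilon_t\to0$ and $N\ge\ell^2$.*

*(a) For fixed $D\ge1$,*
$$\sup_{\eta\in\mathcal M_D}|Z(\eta)|=(1+o_P(1))\sqrt{2\log\log N}.$$
*The same holds for the supremum over the constant schedules in $\mathcal M$.*

*(b) With probability tending to one,*
$$(1-o(1))\sqrt{2\log N}\le\sup_{\eta\in\mathcal M}|Z(\eta)|\le C\sqrt{\log t}.$$
*The lower bound already holds for the constant step $\bar\eta$ with a freely chosen stopping time.*

The proof is in Appendix B. In the regime of Remark 1 we have $\log N\asymp\log t$, so the bounds in (b) match in order. With any fixed critical value, tuning can make the interval miss its target with probability tending to one. However, freedom over the whole shape of a gradual schedule costs no more, to first order, than freedom over one constant.

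### 2.4 The Iterate as a Function of the Learning Rate

We now take the schedule of [1], namely $\eta^z_i=zd^{-1/2}i^{-\alpha}$, with no cap. Put $\eta_\star=d^{-1/2}t^{-\alpha}$. In an eigenbasis of $A$ with eigenvalues $\lambda_k$, define
$$K(z,z')=zz'\sum_{k,k'}\frac{a_ka_{k'}[A_\sigma]_{kk'}}{z\lambda_k+z'\lambda_{k'}} .$$
The diagonal $\eta_\star K(z,z)$ is the asymptotic variance found in [1].

**Theorem 2.3.** *Let Assumption 2.1 hold with $p=4$ and deterministic $\theta_0$. Fix $\alpha\in(\frac12,1)$ and $0<z_0<z_1$, and suppose that $t\eta_\star/\ell\to\infty$.*

*(a) There is a centered Gaussian process $\Gamma$ with covariance $K$ such that*
$$\sup_{z\in[z_0,z_1]}\big|\eta_\star^{-1/2}\langle a,\theta_t(\eta^z)-\beta^*\rangle-\Gamma(z)\big|\to0\quad\text{in probability.}$$

*(b) If $A_\sigma$ commutes with $A$, as it does when $\mathbb E[\epsilon^2\mid X]$ is constant, then*
$$\operatorname{Corr}\big(\Gamma(e^u),\Gamma(e^{u'})\big)=\operatorname{sech}\tfrac{u-u'}2 .$$

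*(c) If $\sigma_-^2A\preceq A_\sigma\preceq\sigma_+^2A$ for fixed $\sigma_\pm>0$, then for every $x>0$,*
$$\limsup_{t\to\infty}\mathbb P\Big(\sup_{z\in[z_0,z_1]}\frac{|\langle a,\theta_t(\eta^z)-\beta^*\rangle|}{\sqrt{\eta_\star K(z,z)}}>x\Big)\le2(1-\Phi(x))+\frac{\sigma_+\log(z_1/z_0)}{2\pi\sigma_-}\,e^{-x^2/2}.$$

The proof is in Appendix C. For $\sigma_+=\sigma_-$, $z_1/z_0=1000$ and $x=2.58$, the bound in (c) is below $0.05$. The process in (b) also governs the real zeros of random polynomials [10].

**Remark 3 (Runs on one stream pool like runs on independent streams).** In case (b), $K(z,z')=\omega/(1/z+1/z')$ with $\omega=a^\top A^{-1}A_\sigma a$. Take a fixed number of distinct learning rates $1/x_j$, and define $c_j$ by the partial fraction expansion
$$1-\prod_k\frac{x-x_k}{x+x_k}=\sum_j\frac{c_j}{x+x_j}.$$
Setting $x=x_i$ and letting $x\to\infty$ give the classical Cauchy matrix identities $\sum_jc_j/(x_i+x_j)=1$ and $\sum_jc_j=2\sum_jx_j$. Combining the runs with weights $c_j/\sum_kc_k$ therefore gives asymptotic variance $\eta_\star\omega/(2\sum_jx_j)$. This is the variance that inverse-variance pooling would give if every run had its own independent data.

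## 3. Online Variance Estimation and Simultaneous Intervals

We use the online multiplier bootstrap of Fang, Xu and Yang [11], with the same multipliers for every schedule.

**Definition of the estimators.** Let $m=\lceil\ell^4\rceil$, and let $(r_{ij})_{i\le t,\,j\le m}$ be independent uniform signs, independent of the data. Let $\theta^j_t(\eta)$ be the output of (1) with $\eta_i$ replaced by $(1+r_{ij})\eta_i$. Put
$$B_j(\eta)=\langle a,\theta^j_t(\eta)-\theta_t(\eta)\rangle,\qquad\hat\sigma(\eta)^2=\frac1m\sum_{j=1}^mB_j(\eta)^2 .$$
Fix $\nu\in(0,1)$ and a nonempty deterministic family $\mathcal S\subseteq\mathcal M$. Let $\hat c$ be the $\lceil(1-\nu)m\rceil$-th smallest of the numbers $\sup_{\eta\in\mathcal S}|B_j(\eta)|/\hat\sigma(\eta)$, $j\le m$.

**Theorem 3.1.** *Under Assumption 2.1, there is a constant $C_1$ such that the following hold whenever $\ell^{C_1}\varepsilon_t\to0$.*

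- ***Uniform relative error.*** $\ \sup_{\eta\in\mathcal M}|\hat\sigma(\eta)/\sigma(\eta)-1|=O_P(\ell^{-3/2})$.
- ***Simultaneous coverage.***
$$\mathbb P\big(|\langle a,\theta_t(\eta)-\beta^*\rangle|\le\hat c\,\hat\sigma(\eta)\ \text{ for all }\eta\in\mathcal S\big)\to1-\nu .$$

The proof is in Appendix D.

**Remark 4 (Online construction).** For finite $\mathcal S$, the procedure uses one pass, $O(|\mathcal S|d\ell^4)$ memory and $O(|\mathcal S|td\ell^4)$ time. The schedule $\hat\eta$ may also be generated during the run, for instance by a capped AdaGrad-Norm or reduce-on-plateau rule. The bootstrap copies then follow the realized schedule, and $\hat\sigma(\hat\eta)$ is consistent on the event $\hat\eta\in\mathcal M$. Theorem 2.2 supplies conservative asymptotic critical values in that case.

## 4. Conclusion

Inference from the last iterate at $t\gtrsim d^{1+\delta}$ does not require a prespecified schedule. Choosing a decaying schedule from the data changes the critical value, by the amounts in Theorems 2.2 and 2.3, and preserves the dimension scaling. We leave three questions open:

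- What is the sharp constant in Theorem 2.2(b)?
- Can the factor $N^{2/p}$ and the logarithms in Theorem 2.1 be reduced?
- What sample size is needed when each coordinate has its own tuned step-size?

## Appendix A. Proof Steps for the Uniform Coupling (Theorem 2.1)

We write each term of a perturbation expansion as a mixture of elementary sums that do not involve the schedule. One maximal inequality for those sums then controls every schedule.

For small $c$, the condition $\varepsilon_t\le c$ implies $\bar\eta\le1/4$, $\bar\eta T\le C$ and $d\le t$. *Intervals* are sets of consecutive integers in $[1,t]$. *Dyadic* intervals are those of the form $(j2^k,(j+1)2^k]$. Every interval is a disjoint union of dyadic intervals, with at most two of each length.

### Step 1: Expanding the iterate backward in time

We index observations, and the vectors $g_i$, by their lag $s=t+1-i$. With this labeling, put
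$$\gamma_s=\eta_{t+1-s},\quad\tau_s=\sum_{r\le s}\gamma_r,\quad\xi_s=\epsilon_sX_s,\quad\Delta_s=A-X_sX_s^\top,\quad\Pi(r,s)=\prod_{r<j<s}(I-\gamma_jA).$$
Both $\xi_s$ and $\Delta_s$ are centered. Let $u_0=a$ and $u_s=(I-\gamma_sA+\gamma_s\Delta_s)u_{s-1}$. Unrolling (1) gives
$$\langle a,\theta_t-\beta^*\rangle=\sum_s\gamma_s\langle u_{s-1},\xi_s\rangle+\langle u_t,\theta_0-\beta^*\rangle=\sum_{k\ge1}F_k+\sum_{k\ge0}\langle R_k,\theta_0-\beta^*\rangle,\tag{3}$$
where $R_0=\Pi(0,t+1)a$ and, for $k\ge1$,
$$F_k=\sum_{s_1<\dots<s_k}\gamma_{s_1}\cdots\gamma_{s_k}\ \xi_{s_k}^\top\Pi(s_{k-1},s_k)\Delta_{s_{k-1}}\cdots\Delta_{s_1}\Pi(0,s_1)a,$$
$$R_k=\sum_{s_1<\dots<s_k}\gamma_{s_1}\cdots\gamma_{s_k}\ \Pi(s_k,t+1)\Delta_{s_k}\Pi(s_{k-1},s_k)\cdots\Delta_{s_1}\Pi(0,s_1)a .$$
With $f_s=\gamma_s\Pi(0,s)a$, we have $F_1=\sum_s\langle f_s,\xi_s\rangle$ and $G=\sum_s\langle f_s,g_s\rangle$.

### Step 2: Cutting a schedule into blocks

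Let $H=(I-A)/(1-\mu/2)$, so that $\|H\|\le1-\mu/2$. For a matrix $W$ that is a function of $A$, define
$$\|W\|_*=\inf\Big\{\sum_{n\ge0}|c_n|:\ W=\sum_{n\ge0}c_nH^n\Big\}.$$
This norm is submultiplicative and dominates the operator norm. Since $A=I-(1-\mu/2)H$, for $0\le\gamma\le1/4$ we have
$$\|A\|_*\le2,\qquad\|I-\gamma A\|_*\le e^{-\mu\gamma/2},\qquad\|(I-\gamma A)^{-1}\|_*\le e^{4\gamma}.\tag{4}$$

Fix $\eta\in\mathcal M$. Define the blocks $J_b=\{s:b\le\tau_{s-1}<b+1\}$ for integers $b\ge0$, and discard the empty ones. They have the following properties:

- The steps at lags preceding $J_b$ have sum in $[b,b+\frac14]$.
- The steps in $J_b$ have sum at most $\frac54$.
- For $b\le T$, the steps in $J_b$ have sum at least $\frac34$.
- The sequence $\gamma_s$ is non-decreasing on $J_0\cup\dots\cup J_T$.

Let $h_b=\max_{s\in J_b}\gamma_s$ and $J_b(x)=\{s\in J_b:\gamma_s\ge x\}$. By unimodality, $J_b(x)$ is an interval. Moreover,
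$$\gamma_s\mathbf 1\{s\in J_b\}=\int_0^{h_b}\mathbf 1\{s\in J_b(x)\}\,dx,\qquad|J_b(x)|\le2/x .\tag{5}$$

Let $Q_{b,b'}$ be the product of $I-\gamma_sA$ over $J_b\cup\dots\cup J_{b'-1}$. By (4), $\|Q_{b,b'}\|_*\le Ce^{-\mu(b'-b)/2}$ for blocks $b\le b'$. For $s\in J_b$, put
$$U_s=\prod_{j\in J_b,\,j<s}(I-\gamma_jA),\qquad\tilde U_s=\prod_{j\in J_b,\,j\le s}(I-\gamma_jA)^{-1}.$$
For $r<s$ with $r\in J_b$ and $s\in J_{b'}$, the propagators factor as
$$\Pi(r,s)=U_sQ_{b,b'}\tilde U_r,\qquad\Pi(0,s)=U_sQ_{0,b'}.\tag{6}$$

Finally, we define scalars $q_b$ and unit vectors $v_b$ that *do not depend on the schedule*. For $b<T$, let $q_b=|e^{-bA}a|$ and $v_b=e^{-bA}a/q_b$. For $b\ge T$, let $q_b=e^{-\mu b/2}$ and $v_b=a=v_0$. The choice of $T$ gives $\sum_{b\ge T}q_b\le Ct^{-2}$.

**Lemma A.1.** *For every $\eta\in\mathcal M$ and every block $b$:*

*(i) $Q_{0,b}\,a=q_bV_bv_b$ for a function $V_b$ of $A$ with $\|V_b\|_*\le C$.*

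*(ii) For $s\in J_b$, one can write $U_s=\sum_{j\in J_b}\mathbf 1\{s\ge j\}\,\delta U_j$ with $\sum_j\|\delta U_j\|_*\le C$. The same holds for $\tilde U_s$.*

*(iii) $C\bar\eta\ge\sigma(\eta)^2\ge c\sum_{b<T}h_bq_b^2\ge ch_0\ge c/t$.*

*Proof.* (i) For $b\ge T$, take $V_b=Q_{0,b}/q_b$. For $b<T$, take $V_b=e^{bA}Q_{0,b}$. Both $e^{\gamma A}(I-\gamma A)$ and its inverse have $*$-norm at most $1+C\gamma^2$. Hence $\|V_b^{\pm1}\|_*\le e^{1/2+C\bar\eta T}\le C$ for $b<T$.

(ii) Telescope, using $U_{s+1}-U_s=-\gamma_sAU_s$ and $\tilde U_s-\tilde U_{s-1}=\gamma_sA\tilde U_s$. By (4), $\|U_s\|_*\le1$ and $\|\tilde U_s\|_*\le e^5$.

(iii) Since $\mu I\preceq A_\sigma\preceq\Lambda^4I$, we have $\sigma^2\asymp\sum_s|f_s|^2$. The upper bound follows from $|f_s|\le\gamma_se^{-\mu\tau_{s-1}}$. For $b<T$ and $s\in J_{b+1}$, monotonicity gives $\gamma_s\ge h_b$. The bound on $V_b^{-1}$ and (4) give $|\Pi(0,s)a|\ge cq_b$. Thus $J_{b+1}$ contributes at least $ch_bq_b^2$. Finally, $q_0=1$, and the steps in $J_0$ sum to at least one. ∎

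### Step 3: A maximal inequality that does not involve the schedule

For intervals $I_1,\dots,I_k$, functions $W_1,\dots,W_k$ of $A$, and a deterministic unit vector $v$, define
$$\Psi_k=\sum_{\substack{s_1<\dots<s_k\\ s_l\in I_l}}\xi_{s_k}^\top W_k\Delta_{s_{k-1}}W_{k-1}\cdots\Delta_{s_1}W_1v .$$
Let $\Psi'_k$ be the vector obtained by replacing $\xi_{s_k}^\top$ with $\Delta_{s_k}$. Put $w(I)=t^{1/p}|I|^{1/2-1/p}$, and let
$$\Xi_k(v)=\sup\frac{|\Psi_k|}{\prod_lw(I_l)\|W_l\|_*},$$
where the supremum is over all nonempty intervals and nonzero $W_l$. Define $\Xi'_k(v)$ from $\Psi'_k$ in the same way.

**Lemma A.2.** $\ \|\Xi_k(v)\|_p\le(C\ell^{1/p})^kd^{(k-1)/2}$ *and* $\ \|\Xi'_k(v)\|_p\le(C\ell^{1/p})^kd^{k/2}$.

*Proof.* Assumption 2.1(ii) gives $\|X\|_{2p}\le\Lambda\sqrt d$. By Hölder's inequality, every deterministic $y$ satisfies
$$\|\Delta_sy\|_p\le C\sqrt d\,|y|,\qquad\|\xi_s^\top y\|_p\le C|y| .$$
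For martingale differences $M_s$ in a Hilbert space, the Burkholder and Minkowski inequalities give $\|\sum_sM_s\|_p^2\le C\sum_s\|M_s\|_p^2$.

Fix the $I_l$ and $W_l$. Then $\Psi'_k=\sum_{s\in I_k}\Delta_sW_ky_s$, where $y_s$ is the sum $\Psi'_{k-1}$ with $I_{k-1}$ replaced by $I_{k-1}\cap[1,s)$, and $y_s=v$ if $k=1$. The vector $y_s$ depends only on lags smaller than $s$, so the summands are martingale differences. The same applies to $\Psi_k$. By induction on $k$,
$$\|\Psi'_k\|_p\le C^kd^{k/2}\prod_l|I_l|^{1/2}\|W_l\|,\qquad\|\Psi_k\|_p\le C^kd^{(k-1)/2}\prod_l|I_l|^{1/2}\|W_l\|.\tag{7}$$

The sum $\Psi_k$ is linear in each $W_l$ and additive in each $I_l$. Because $p>2$, the dyadic pieces of an interval $I$ have total weight at most $Cw(I)$. Hence $\Xi_k(v)$ is at most $C^k$ times the supremum of $|\Psi_k|/\prod_lw(I_l)$ over dyadic $I_l$ and powers $W_l=H^{n_l}$. Bounding the $p$-th power of this supremum by a sum and using (7),
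$$\mathbb E\,\Xi_k(v)^p\le\big(C^kd^{(k-1)/2}\big)^p\Big(\sum_{I\text{ dyadic}}\frac{|I|}t\Big)^k\Big(\sum_{n\ge0}\|H\|^{np}\Big)^k .$$
The first sum is at most $1+\log_2t$, and the second is bounded. The argument for $\Xi'_k$ is identical. ∎

### Step 4: Bounding the nonlinear terms for all schedules

**Lemma A.3.**
$$\Big\|\sup_{\eta\in\mathcal M,\ \theta_0\in\Theta}\frac{|\langle a,\theta_t(\eta)-\beta^*\rangle-F_1(\eta)|}{\sigma(\eta)}\Big\|_p\le C\ell^{1/2}(\ell N)^{2/p}\sqrt{d\bar\eta}.$$

*Proof.* Fix $\eta$ and blocks $b_1\le\dots\le b_k$. Consider the part of $F_k$ in which $s_l\in J_{b_l}$ for all $l$. Factor the propagators by (6). Expand each $\gamma_{s_l}$ by (5), with integration variable $x_l$. Expand $U_{s_l}$ and, for $l<k$, $\tilde U_{s_l}$ by Lemma A.1(ii), with indices $j_l$ and $j'_l$.

Once these variables are fixed, the indicators restrict $s_l$ to an interval $I_l\subseteq J_{b_l}(x_l)$. The remaining sum is $q_{b_1}\Psi_k$, with
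$$v=v_{b_1},\qquad W_1=\delta U_{j_1}V_{b_1},\qquad W_l=\delta U_{j_l}\,Q_{b_{l-1},b_l}\,\delta\tilde U_{j'_{l-1}}\quad(l\ge2).$$
The weight $w(I)$ increases with $|I|$, and (5) gives
$$\int_0^{h_b}w(J_b(x))\,dx\le Ct^{1/p}h_b^{1/2+1/p}\le CN^{1/p}\sqrt{h_b}.$$
The part of $F_k$ under consideration is therefore at most
$$(CN^{1/p})^k\,q_{b_1}\,\Xi_k(v_{b_1})\,e^{-\mu(b_k-b_1)/2}\prod_l\sqrt{h_{b_l}}$$
in absolute value. Use $h_{b_l}\le\bar\eta$ for $l\ge2$, and sum the geometric series in the gaps $b_l-b_{l-1}$. This gives
$$|F_k|\le(CN^{1/p})^k\,\bar\eta^{(k-1)/2}\sum_b\sqrt{h_b}\,q_b\,\Xi_k(v_b).$$

For the terms with $b<T$, apply Cauchy–Schwarz and Lemma A.1(iii). For the others, use $v_b=v_0$ and $\sum_{b\ge T}q_b\le Ct^{-2}\le C\sigma(\eta)$. Then
$$\frac{|F_k|}{\sigma(\eta)}\le(CN^{1/p})^k\,\bar\eta^{(k-1)/2}\Big(\sum_{b<T}\Xi_k(v_b)^2\Big)^{1/2}.$$
The right side does not depend on $\eta$. Put $\rho=C(\ell N)^{1/p}\sqrt{d\bar\eta}$ with $C$ large. Lemma A.2 and Minkowski's inequality give
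$$\Big\|\sup_{\eta\in\mathcal M}|F_k|/\sigma\Big\|_p\le C\ell^{1/2}(\ell N)^{1/p}\rho^{k-1}.\tag{8}$$

For $R_k$, expand in the same way with $v=a$ and $W_1=\delta U_{j_1}Q_{0,b_1}$. The last propagator is $Q_{b_k,\infty}\tilde U_{s_k}$, where $Q_{b,\infty}$ is the product over all blocks from $b$ on. Expand $\tilde U_{s_k}$ too, and bound the outer factor $Q_{b_k,\infty}\delta\tilde U_{j'_k}$ in operator norm.

The factors $Q$ now contain every step exactly once, so their norms multiply to at most $e^{-\mu\tau_t/2}$. Since $\tau_t\ge\max(2T,b_k)$, this is at most $t^{-\kappa-2}e^{-\mu b_k/4}$. Summing over blocks gives $|R_k|\le t^{-\kappa-2}(CN^{1/p}\sqrt{\bar\eta})^k\,\Xi'_k(a)$. Hence
$$\Big\|\sup_{\eta\in\mathcal M}|R_k|\Big\|_p\le t^{-\kappa-2}\rho^k,$$
which also holds for $k=0$.

If $c$ is small, then $\rho\le1/2$. The initialization terms in (3), divided by $\sigma$, thus contribute at most $Ct^{-3/2}\le C\sqrt{\bar\eta}$. Summing (8) over $k\ge2$ completes the proof. ∎

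### Step 5: Coupling the linear term and completing the proof

We use the following form of [12, Theorem 2].

**Theorem A.4 (Götze–Zaitsev).** *Let $\zeta_1,\dots,\zeta_t$ be i.i.d. centered vectors in $\mathbb R^M$ whose covariance is nonsingular with condition number $\chi$. For $p\ge2$, they can be coupled with i.i.d. centered Gaussian vectors $\zeta'_s$ of the same covariance so that*
$$\Big\|\max_{n\le t}\Big|\sum_{s\le n}(\zeta_s-\zeta'_s)\Big|\Big\|_p\le C_pM^{C_p}\chi^{1/2}\,t^{1/p}\|\zeta_1\|_p .$$

Choose $M=O(\ell)$ with $\|H\|^M\le t^{-3}$. Let $P$ be the orthogonal projection onto the span of $\{H^na:0\le n<M\}$. Since $\|\Pi(0,s)\|_*\le1$, every schedule satisfies $|(I-P)f_s|\le t^{-3}$. So only $O(\ell)$ directions need to be coupled.

On the range of $P$, the vector $P\xi_s$ has covariance between $\mu I$ and $\Lambda^4I$, and $\|P\xi_s\|_p\le C\sqrt M$. Apply Theorem A.4 to these vectors. Sampling the remaining variables from their conditional laws, we obtain a joint construction of the data and i.i.d. $g_s\sim N(0,A_\sigma)$ for which
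$$\mathcal D=\max_{n\le t}\Big|P\sum_{s\le n}(\xi_s-g_s)\Big|\quad\text{satisfies}\quad\|\mathcal D\|_p\le C\ell^Ct^{1/p}.$$

On $J_b$ we have $f_s=q_b\gamma_sU_sV_bv_b$. By unimodality and Lemma A.1, the sequence $(f_s)$, extended by zero, has total variation at most
$$C\sum_bh_bq_b\le C\sqrt{\ell\bar\eta}\ \sigma(\eta).$$
Summation by parts gives, for every $\eta\in\mathcal M$,
$$\frac{|F_1(\eta)-G(\eta)|}{\sigma(\eta)}\le C\sqrt{\ell\bar\eta}\ \mathcal D+Ct^{-5/2}\sum_s(|\xi_s|+|g_s|).\tag{9}$$
The last term has $L^p$ norm at most $C/t$. Together with Lemma A.3, this proves Theorem 2.1. ∎

## Appendix B. Proof of the Cost of Tuning (Theorem 2.2)

By Theorem 2.1, it suffices to prove the statements for $G/\sigma$. Let $G_b=\sum_{s\in J_b}\langle f_s,g_s\rangle$. For an interval $I$, put
$$\zeta_b(I)=\sum_{n\ge0}\Big|\Big\langle H^nv_b,\sum_{s\in I}g_s\Big\rangle\Big| .$$
These variables do not depend on the schedule. Since $\sum_n\|H\|^n\le C$, the triangle inequality for the sub-Gaussian norm and Doob's inequality give, for some constant $c_0>0$,
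$$\mathbb E\exp\big(c_0\zeta_b(I)^2/|I|\big)\le2,\qquad\mathbb E\max_{I\subseteq[1,n]}\zeta_b(I)\le C\sqrt n .\tag{10}$$
By (5) and Lemma A.1,
$$|G_b|\le Cq_b\int_0^{h_b}\max_{I\subseteq J_b(x)}\zeta_b(I)\,dx .\tag{11}$$
In particular, $\mathbb E\sup_{\mathcal M}\sum_{b\ge T}|G_b|/\sigma\le C/t$. From now on we consider only $b<T$. Write $e_b=\max J_b$, so that $h_b=\gamma_{e_b}$ and $h_0\ge1/e_0$.

We also use Gaussian concentration: the supremum of $|G|/\sigma$ over any family exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.

### B.1 Upper bound in (a)

Let $\eta\in\mathcal M_D$. The defining condition gives $h_b\le D\tau_{e_b}/e_b\le D(b+2)/e_0$. Monotonicity gives $e_b\le e_0+\frac54b/h_0\le2(b+1)e_0$. Also, $\sigma^2\ge c/e_0$.

Group the schedules by the power of two $n$ for which $n/2<e_0\le n$. Since $1/\bar\eta\le e_0\le t$, there are at most $2+\log_2N$ groups. Within one group, (11) gives
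$$\sum_{b<T}\frac{|G_b|}\sigma\le\frac{CD}{\sqrt n}\sum_{b<T}(b+2)e^{-\mu b}\max_{I\subseteq[1,2(b+1)n]}\zeta_b(I).$$
By (10), the right side has mean at most $CD$. Concentration and a union bound yield
$$\mathbb P\Big(\sup_{\mathcal M_D}|G|/\sigma>CD+x\Big)\le(2+\log_2N)\,e^{-x^2/2},$$
which proves the upper bound.

### B.2 Upper bound in (b)

By concentration, it suffices to prove
$$\mathbb E\sup_{\mathcal M}|G|/\sigma\le C\sqrt\ell .\tag{12}$$
A separate union bound for each block would lose another factor $\sqrt\ell$, so we count the positions of the blocks jointly.

*Counting skeletons.* Let $n_b$ be the power of two with $n_b\le1/h_b<2n_b$, and let $\bar e_b=n_b\lceil e_b/n_b\rceil$. Call $(n_b,\bar e_b)_{b<T}$ the *skeleton* of $\eta$.

The sequence $n_b\le t$ is non-increasing, so it has at most $2^{T+1+\log_2t}$ possible values. Given this sequence, $\bar e_0$ has at most $t$ values. Next, $0\le e_{b+1}-e_b\le3n_b$, so $|\bar e_{b+1}-\bar e_b|\le4n_b$. Given $\bar e_b$, there are thus at most $9n_b/n_{b+1}$ values of $\bar e_{b+1}$. These ratios telescope, and the number of skeletons is at most $t^C$.

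*Controlling all blocks at once.* Given a skeleton and $b$, define the *level* $j_b(I)$ of a dyadic interval $I$ as the least $j\ge1$ such that
$$|I|\ge2^{-j}n_b\qquad\text{and}\qquad I\subseteq(\bar e_b-2^jn_b,\ \bar e_b].$$
At most $2\cdot4^j$ dyadic intervals have level $j$, and every dyadic $I\subseteq J_b$ has a finite level. Choose $L$ with $e^{-c_0L}=1/8$, and put
$$y_b(\eta)=\max_{I\subseteq J_b\text{ dyadic}}\Big(\zeta_b(I)/|I|^{1/2}-\sqrt{Lj_b(I)}\Big)_+ .$$
If $I_b$ attains this maximum, then
$$\exp\Big(c_0\sum_{b<T}y_b^2\Big)\le\prod_{b:\,y_b>0}8^{-j_b(I_b)}\exp\big(c_0\zeta_b(I_b)^2/|I_b|\big).$$
The intervals $I_b$ are pairwise disjoint. Bound the right side by the sum of all such products over skeletons, subsets of $\{0,\dots,T-1\}$, and pairwise disjoint dyadic intervals of finite level. This sum does not depend on $\eta$, and each of its terms has independent factors. By (10),
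$$\mathbb E\sup_{\mathcal M}\exp\Big(c_0\sum_{b<T}y_b^2\Big)\le t^C\Big(1+\sum_{j\ge1}2\cdot4^j\cdot8^{-j}\cdot2\Big)^T=t^C5^T .$$
Jensen's inequality gives $\mathbb E\sup_{\mathcal M}\sum_by_b^2\le C\ell$.

*Conclusion.* For $0<x\le h_b$, monotonicity and (5) give $J_b(x)\subseteq(\bar e_b-3/x,\bar e_b]$. A dyadic interval $I\subseteq J_b(x)$ therefore has length at most $2/x$ and level at most
$$C+\log_2(h_b/x)+\log_2^+(n_b/|I|).$$
Decomposing an arbitrary subinterval into dyadic pieces and summing over their lengths,
$$\max_{I\subseteq J_b(x)}\zeta_b(I)\le Cx^{-1/2}\Big(1+y_b+\sqrt{\log(h_b/x)}\Big).$$
By (11), $|G_b|\le Cq_b\sqrt{h_b}\,(1+y_b)$. Cauchy–Schwarz and Lemma A.1(iii) then give
$$\sum_{b<T}|G_b|\le C\sigma\Big(T+\sum_{b<T}y_b^2\Big)^{1/2},$$
which proves (12).

### B.3 Lower bounds

Consider $n\to\infty$ jointly Gaussian standard variables with pairwise correlations at most $r\in(0,1)$. By Slepian's inequality, their maximum is at least $(1-o_P(1))\sqrt{2(1-r)\log n}$. Fix a large number $R$.

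For constant schedules $\gamma<\gamma'$, the covariance of $G$ is at most $C\gamma\gamma'\sum_{s\ge0}(1-\mu\gamma')^s\le C\gamma$. By Lemma A.1(iii), their correlation is at most $C\sqrt{\gamma/\gamma'}$. Take the steps $\bar\eta R^{-j}$, $j\ge0$, that are at least $2T/t$. Their correlations are at most $CR^{-1/2}$. Since $N\ge\ell^2$, there are at least $c\log N/\log R$ of them for large $t$. Letting $R\to\infty$ after $t\to\infty$ proves the lower bound in (a).

For (b), take $\eta_i=\bar\eta\,\mathbf 1\{i\le n\}$, with stopping times $n\in[2T/\bar\eta,t]$ spaced $\lceil R/\bar\eta\rceil$ apart. There are at least $cN/R$ such schedules. Their variances are at least $c\bar\eta$, and their covariances are at most $C\bar\eta e^{-\mu R}$. The same argument applies. ∎

## Appendix C. Proof of the Functional Limit (Theorem 2.3)

Constants in this appendix may also depend on $\alpha,z_0,z_1$.

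**Removing the large initial steps.** For fixed $z\in[z_0,z_1]$, let $m_i=\mathbb E|\theta_i(\eta^z)-\beta^*|^2$. Splitting (1) into its conditional mean and a centered term gives
$$m_i\le\big(1+Cd(\eta^z_i)^2\big)m_{i-1}+Cd(\eta_i^z)^2 .$$
Since $\sum_id(\eta_i^z)^2\le C$, we have $m_i\le Ct^{2\kappa}$.

Let $n=\lfloor t/2\rfloor$. The vector $\theta_n(\eta^z)-\beta^*$ is a polynomial in $z$ of degree at most $n$. Expansion in Legendre polynomials shows that its maximal squared norm on $[z_0,z_1]$ is at most $(n+1)^2$ times its average squared norm. Hence, with probability tending to one,
$$\sup_z|\theta_n(\eta^z)-\beta^*|\le(t-n)^{\kappa+2}.$$

The last $t-n$ steps are decreasing and lie in $[z_0\eta_\star,2z_1\eta_\star]$. Their sum divided by $\ell$ tends to infinity. Apply Theorem 2.1 to them, with $\kappa+2$ in place of $\kappa$ and initial point $\theta_n(\eta^z)$. Write $G(z)$ for the resulting Gaussian process. By (2) and $\sigma^2\le C\eta_\star$,
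$$\sup_z|\langle a,\theta_t(\eta^z)-\beta^*\rangle-G(z)|=o_P(\sqrt{\eta_\star}).$$

**Proof of (a).** Realize $g_s=\eta_\star^{-1/2}\big(\mathbb B(s\eta_\star)-\mathbb B((s-1)\eta_\star)\big)$, where $\mathbb B$ is a Brownian motion with covariance $A_\sigma$. Set $f_s=0$ for $s>t-n$, and $\phi_z(x)=\eta_\star^{-1}f_{\lceil x/\eta_\star\rceil}$. Then
$$\eta_\star^{-1/2}G(z)=\int_0^\infty\langle\phi_z(x),d\mathbb B(x)\rangle .$$
Define $\Gamma(z)=\int_0^\infty\langle ze^{-zxA}a,d\mathbb B(x)\rangle$, which has covariance $K$.

Both processes extend analytically to the half-plane $\operatorname{Re}z>0$. Fix a closed disc in this half-plane whose interior contains $[z_0,z_1]$. On this disc, for large $t$, both integrands have norm at most $Ce^{-cx}$. Since $\eta_\star\to0$ and $t\eta_\star\to\infty$, their difference tends to zero uniformly for $z$ in the disc and bounded $x$. This convergence can be checked one eigenvalue $\lambda\in[\mu,1]$ at a time, so it is uniform in $d$.

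By the Itô isometry, $\mathbb E|\eta_\star^{-1/2}G(z)-\Gamma(z)|^2\to0$ uniformly on the disc. Cauchy's integral formula turns this into convergence of the supremum over $[z_0,z_1]$.

**Proof of (b).** In a common eigenbasis of $A$ and $A_\sigma$, we have $K(z,z')=\frac{zz'}{z+z'}\,a^\top A^{-1}A_\sigma a$. The correlation is therefore $2\sqrt{zz'}/(z+z')$.

**Proof of (c).** The kernel $K$ is homogeneous of degree one, and $K(1,1)\ge\mu/2$. Thus $u\mapsto\Gamma(e^u)/\sqrt{K(e^u,e^u)}$ is a smooth stationary process with unit variance. Its derivative has variance
$$\varrho^2=\frac{\int_0^\infty|A_\sigma^{1/2}(\frac12I-xA)e^{-xA}a|^2dx}{\int_0^\infty|A_\sigma^{1/2}e^{-xA}a|^2dx}\le\frac{\sigma_+^2/8}{\sigma_-^2/2}.$$
By Rice's formula, the expected number of upcrossings of a level $x$ per unit of $u$ is $\varrho e^{-x^2/2}/(2\pi)$. For the process to leave $[-x,x]$, it must start outside, upcross $x$, or downcross $-x$. This proves the stated bound for $\Gamma$. Part (a) and the continuity of the bound in $x$ transfer it to SGD. ∎

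## Appendix D. Proof for Variance Estimation and Coverage (Theorem 3.1)

**Joint coupling.** The $j$-th bootstrap run is SGD on the data $\sqrt{1+r_{ij}}\,(X_i,Y_i)$. These data have the same $A$ and $\beta^*$, and they satisfy Assumption 2.1 with $\sqrt2\Lambda$ in place of $\Lambda$. In lag indexing, their noise vector is $(1+r_{sj})\xi_s$. By Lemma A.3, $B_j/\sigma$ equals $\sum_s\langle f_s,r_{sj}\xi_s\rangle/\sigma$ up to an error whose supremum over $\mathcal M$ has $L^p$ norm at most $C\varepsilon_t$.

The vector $(P\xi_s,r_{s1}P\xi_s,\dots,r_{sm}P\xi_s)$ lies in a space of dimension $O(\ell^5)$. Its covariance is block diagonal with identical blocks. Apply Theorem A.4 to this vector, and apply (9) to each component. We obtain *independent* copies $G^{(0)},\dots,G^{(m)}$ of $G$. Writing $B_0=\langle a,\theta_t(\eta)-\beta^*\rangle$, and taking $C_1$ large enough,
$$\max_{0\le j\le m}\ \sup_{\mathcal M}|B_j-G^{(j)}|/\sigma=O_P(\ell^C\varepsilon_t)=O_P(\ell^{-2}).\tag{13}$$

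**Relative error.** The matrix deviation inequality [18, Theorem 9.1.1] states the following. If $\mathbf G$ is a standard Gaussian matrix with $m$ rows, $g$ is a standard Gaussian vector, and $E$ is a set of unit vectors, then
$$\mathbb E\sup_{x\in E}\big||\mathbf Gx|-\sqrt m\big|\le C\,\mathbb E\sup_{x\in E}|\langle g,x\rangle| .$$
Take $E=\{(A_\sigma^{1/2}f_s)_{s\le t}/\sigma(\eta):\eta\in\mathcal M\}$. By (12) and (13),
$$\sup_{\mathcal M}|\hat\sigma/\sigma-1|=O_P\big(\sqrt{\ell/m}+\ell^{-2}\big)=O_P(\ell^{-3/2}).$$

**Coverage.** Let $S_j=\sup_{\mathcal S}|G^{(j)}|/\sigma$ and $\hat S_j=\sup_{\mathcal S}|B_j|/\hat\sigma$. By (12) and Gaussian concentration, $\max_jS_j=O_P(\sqrt\ell)$. Hence $\max_j|\hat S_j-S_j|=O_P(1/\ell)$. Let $c^*$ be the $\lceil(1-\nu)m\rceil$-th smallest of $S_1,\dots,S_m$. Then $|\hat c-c^*|=O_P(1/\ell)$.

For the supremum $S_0$ of the absolute value of a separable centered Gaussian process with unit variances, [9, Corollary 2.1] states that
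$$\sup_x\mathbb P(|S_0-x|\le y)\le4y(\mathbb ES_0+1)\qquad\text{for all }y>0 .$$
Take $y=\ell^{-3/4}$, and use (12) and the independence of $c^*$ and $S_0$. This gives
$$\mathbb P(\hat S_0\le\hat c)=\mathbb P(S_0\le c^*)+o(1).$$
The variables $S_0,\dots,S_m$ are i.i.d., and the same inequality shows that they have no atoms. Therefore $\mathbb P(S_0\le c^*)=\lceil(1-\nu)m\rceil/(m+1)\to1-\nu$. ∎
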